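# On Ordinal VC-Dimension, Telltales and Leave-One-Out Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Sharma and Stephan extended VC-dimension to ordinal values, and proved that it measures sequential prediction when the data are closed under boolean operators. We determine what it measures in an arbitrary paradigm with countably many data. Write the dimension as $\lambda+n$, with $\lambda$ zero or a limit and $n$ finite. The least ordinal bound on telltales (teaching sets under a preference order) that holds uniformly over all finite sets of data lies between $\lambda+n$ and $\lambda+t(n)$, where $t(n)=O(n^2)$. Both ends are attained, and at limit ordinals the two measures coincide. The least ordinal bound $\beta$ on the errors of leave-one-out prediction that holds uniformly over all sets of data satisfies $\beta\le\lambda+n\le\beta\oplus\beta$. Each of these measures is defined exactly when the others are. For infinite sets of data we obtain a weaker bound on telltales, assuming that predictive complexity is defined. We also give Borel and computable characterizations.

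**Keywords:** Inductive inference, ordinal VC-dimension, telltales, recursive teaching, one-inclusion graphs.

## 1 Introduction

Finite VC-dimension explains learning from random examples, while finite telltales explain identification in the limit [2, 11]. Martin, Sharma and Stephan [16] asked whether VC-dimension also has a role in inductive inference, where there are no probabilities. They gave it ordinal values, in the spirit of ordinal mind change bounds [9]. They proved that it equals the optimal ordinal mistake bound of sequential prediction, provided that the data are closed under boolean operators. Without closure the equality fails already in dimension 1. Texts and informants are not closed in this way, so the meaning of the dimension in the usual paradigms remained open.

We show that ordinal VC-dimension measures the size of telltales, and the number of errors made in predicting each datum from the others. We assume neither closure nor compactness. As in [16], the set of data is countable. We define a telltale complexity $\mathrm{tt}$ over finite sets of data, a leave-one-out complexity $\mathrm{loo}$, and a variant $\mathrm{ploo}$ for predictors that follow a preference order. Our main result, Proposition 14, says that each is defined iff the VC-dimension is. If the dimension is $\lambda+n$, with $\lambda$ zero or a limit and $n$ finite, then

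$$\lambda+n\le \mathrm{tt}\le\lambda+40n^2,\qquad \lambda+n\le \mathrm{ploo}\le\lambda+2n,\qquad \mathrm{loo}\le\lambda+n\le \mathrm{loo}\oplus\mathrm{loo}.$$

The case $\lambda=0$ is known, and we use it. For prediction it is the one-inclusion theorem of Haussler, Littlestone and Warmuth [14]. For telltales it concerns recursive, or preference-based, teaching [10, 19]. Chen, Cheng and Tang [7] obtained the first bound in terms of $n$ alone, and Hu, Wu, Li and Wang [15] a quadratic one. Quadratic lower bounds have recently been given by Hanneke and Shaeiri [12] and announced by Benevides et al. [5]. These results give no uniform bound once arbitrarily large sets are shattered, and they suggest that a transfinite bound would square the ordinal. In fact only its finite part is affected. Two other lines of work are close. Bays, Kaplan and Simon [4] extend the argument of [7] to infinite classes of finite VC-dimension. The ordinal Littlestone dimension of universal learning [6] is a counterpart of the predictive complexity of [16]. We know of no earlier transfinite form of the teaching or one-inclusion theorems.

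Section 2 fixes notation and recalls the finite results. Section 3 defines the measures, Section 4 compares them, and Section 5 concludes.

## 2 Background

We write $[k]=\{0,\dots,k-1\}$. Every ordinal $\xi$ is uniquely of the form $\lim(\xi)+\mathrm{fin}(\xi)$, with $\lim(\xi)$ zero or a limit and $\mathrm{fin}(\xi)$ finite. The natural sum $\oplus$ adds Cantor normal forms coefficient by coefficient. It is strictly increasing in each argument.

A *family* is a nonempty set of finite subsets of $\mathbb N$ that is closed under subsets. A *counter* on a family $\mathcal F$ is an ordinal-valued function $c$ on $\mathcal F$ with $c(G)<c(F)$ whenever $F\subsetneq G$. A counter exists iff $\mathcal F$ has no infinite increasing chain, and we then call $\mathcal F$ *well-founded*. The least counter is

$$r_{\mathcal F}(F)=\sup\{r_{\mathcal F}(G)+1: F\subsetneq G\in\mathcal F\}.$$

In an arbitrary family we give the value $\infty$ to the sets that lie on an infinite chain. The *rank* of $\mathcal F$ is $\mathrm{rk}\,\mathcal F=r_{\mathcal F}(\emptyset)$. We put $\mathcal A\vee\mathcal B=\{A\cup B:A\in\mathcal A,\ B\in\mathcal B\}$.

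**Property 1.** *Let $\mathcal A,\mathcal B$ be well-founded families.*

1. *If $c$ is a counter on $\mathcal A$ and $F\subseteq G\in\mathcal A$, then $c(G)+|G\setminus F|\le c(F)$.*
2. *If $\mathcal A\subseteq\mathcal B$, then $r_{\mathcal A}\le r_{\mathcal B}$ on $\mathcal A$.*
3. *$\mathrm{rk}(\mathcal A\cup\mathcal B)=\max(\mathrm{rk}\,\mathcal A,\mathrm{rk}\,\mathcal B)$.*
4. *$\mathrm{rk}(\mathcal A\vee\mathcal B)\le\mathrm{rk}\,\mathcal A\oplus\mathrm{rk}\,\mathcal B$.*

The first two items are immediate. For the third, use as a counter the larger of the ranks that a set has in the families containing it. For the fourth, use the maximum of $r_{\mathcal A}(A)\oplus r_{\mathcal B}(B)$ over the partitions of a set into $A\in\mathcal A$ and $B\in\mathcal B$.

A *class* on $Y\subseteq\mathbb N$ is a nonempty set $V\subseteq\{0,1\}^Y$. Its set of restrictions to $Z\subseteq Y$ is $V|_Z$. It *shatters* a finite $S\subseteq Y$ if $V|_S=\{0,1\}^S$. The shattered sets form a family $\mathrm{Sh}(V)$. For finite $Y$, their largest size is $\mathrm{vc}(V)$.

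A *pattern* is a function $p$ from a finite set to $\{0,1\}$, and $V[p]$ is the set of members of $V$ that extend $p$. A *teaching set* of $v$ in $V$ is a finite $A$ with $V[v|_A]=\{v\}$. Two members of $V$ are *neighbours* if they differ at exactly one point.

**Fact 2** [14]. *Let $V$ be a class on a finite set with $\mathrm{vc}(V)\le n$. There are at most $n|V|$ unordered pairs of neighbours. Each such pair can be charged to one of its two members so that no member is charged more than $n$ times.*

Let $t(n)$ be the least number such that every class on a finite set with $\mathrm{vc}\le n$ has a member with a teaching set of size at most $t(n)$.

**Fact 3** [15]. *$t(n)\le 40n^2$.*

Following [16], a *logical paradigm* $\mathcal P=(\mathcal V,\mathcal D,\mathcal W)$ consists of a countable vocabulary, a nonempty set $\mathcal D$ of sentences, and a nonempty set $\mathcal W$ of structures. We number the sentences and regard $\mathcal D$ as a subset of $\mathbb N$. We denote by $H\subseteq\{0,1\}^{\mathcal D}$ the class of truth assignments given by the members of $\mathcal W$. Every class on a countable set arises in this way, from Herbrand structures with one unary predicate.

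## 3 The measures of complexity

We first restate the definition of [16] in terms of families.

**Definition 4.** The *VC-dimension* of $\mathcal P$ is the rank of $\mathrm{Sh}(H)$. It is undefined if this family is not well-founded.

To require that certain sets belong to a family of rank $\xi$ is to put the ordinal bound $\xi$ on their size. As the elements of such a set are revealed, in any order, one can count down from $\xi$ at each of them. A finite bound $n$ allows at most $n$ elements. The bound $\omega$ means that each element of the set determines a bound on its size.

**Definition 5.** A *telltale system* for a class $V$ on $Y$ consists of a linear order on $V$ and finite sets $A_v\subseteq Y$, for $v\in V$, such that $v$ is the first member of $V[v|_{A_v}]$. The *telltale complexity* $\mathrm{tt}(\mathcal P)$ is the least rank of a well-founded family $\mathcal F$ such that, for every finite $Y\subseteq\mathcal D$, the class $H|_Y$ has a telltale system with all its sets in $\mathcal F$.

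We say that earlier members are *preferred*. A learner that conjectures the most preferred consistent hypothesis is correct as soon as it has seen the truth values on $A_v$. For data closed under negation, the telltales that characterize mind change complexity in [16, Proposition 4] form a system of this kind.

The order may depend on $Y$, but one family must serve all $Y$. We take $Y$ finite because otherwise a system need not exist. For instance, the cuts of the rationals have VC-dimension 1 and are uncountably many, while $v\mapsto v|_{A_v}$ is always injective. We return to infinite $Y$ in Proposition 18.

**Definition 6.** A *leave-one-out predictor* for a class $V$ on $Y$ is a function $f$ that receives $x\in Y$ and $v|_{Y\setminus\{x\}}$, where $v\in V$, and returns a bit. Its *error set* on $v$ is

$$E_f(v)=\{x\in Y: f(x,v|_{Y\setminus\{x\}})\ne v(x)\}.$$

It is *preferential* if, for some linear order on $V$, it always answers according to the first member of $V$ consistent with its input.

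The *leave-one-out complexity* $\mathrm{loo}(\mathcal P)$ is the least rank of a well-founded family $\mathcal F$ such that, for every $Y\subseteq\mathcal D$, finite or not, $H|_Y$ has a predictor with all its error sets in $\mathcal F$. Allowing only preferential predictors defines $\mathrm{ploo}(\mathcal P)$.

Each measure is undefined if no suitable family exists.

**Lemma 7.** *In Definition 6 it suffices to consider finite $Y$.*

*Proof.* Suppose that $\mathcal F$ serves all finite sets, and let $Y$ be infinite. Take predictors $f_N$ for the sets $Y\cap[N]$, and a nonprincipal ultrafilter on $\mathbb N$. If only one member of $H|_Y$ is consistent with an input, let $f$ answer according to it. Otherwise let $f$ return the ultrafilter limit of the answers of the $f_N$ on the restricted input.

Every finite subset of $E_f(v)$ lies in an error set of some $f_N$, and so belongs to $\mathcal F$. As $\mathcal F$ is well-founded, $E_f(v)$ is finite and belongs to $\mathcal F$. If the $f_N$ are preferential, the ultrafilter limit of their orders is a linear order on $H|_Y$, and $f$ follows it. ∎

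## 4 Relationships between the measures

We begin by showing that a class of dimension $\lambda+n$ can be cut down to dimension $n$, on any finite domain, by a pattern whose size has ordinal bound $\lambda$. Up to Lemma 12, fix a family $\mathcal S$ and a counter $c$ on it with $c(\emptyset)=\lambda+n$, where $\lambda$ is zero or a limit and $n$ is finite.

**Notation 8.** For $k\in\mathbb N$ put

$$\Lambda(k)=\{\lim c(T):T\in\mathcal S,\ T\subseteq[k+1]\},$$

$$b(k)=k+\sum_{T\in\mathcal S,\ T\subseteq[k]}(\mathrm{fin}\,c(T)+1),\qquad h(k)=41\,b(k+1)^2.$$

A *schedule* is a sequence $(k_1,\mu_1),\dots,(k_m,\mu_m)$, possibly empty, such that

$$k_1<\dots<k_m,\qquad \lambda>\mu_1>\dots>\mu_m,\qquad \mu_j\in\Lambda(k_j).$$

Put $\mu_0=\lambda$. Given $s\in\mathbb N$, put $s_j=s+h(k_1)+\dots+h(k_j)$. A finite set $F$ *fits* the schedule if $|F|\le s_m$ and $|F\cap[k_{j+1}]|\le s_j$ for $0\le j<m$. Let $\mathcal F_s$ be the family of the sets that fit some schedule.

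Adding at most $s$ points to a member of $\mathcal F_0$ gives a member of $\mathcal F_s$.

**Lemma 9.** *The family $\mathcal F_s$ has rank at most $\lambda+s$.*

*Proof.* Call a schedule *trimmed for $F$* if $F$ fits it and every $k_j$ is at most $\max F$. For $F=\emptyset$ only the empty schedule is trimmed. If $F$ fits a schedule, then deleting the pairs whose $k_j$ exceeds all elements of $F$ gives a schedule trimmed for $F$. Each $\Lambda(k)$ is finite, so only finitely many schedules are trimmed for $F$. Let $c_s(F)$ be the maximum, over these schedules, of

$$\mu_m+(s_m-|F|).$$

Then $c_s(\emptyset)=\lambda+s$. Let $F\subsetneq G\in\mathcal F_s$. Take a schedule that attains $c_s(G)$ and trim it for $F$. If nothing is deleted, the value increases by $|G\setminus F|$. Otherwise the last ordinal $\mu_m$ is replaced by a larger limit ordinal, and the value again increases. Hence $c_s$ is a counter. ∎

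Let $V$ be a class on a finite set with $\mathrm{Sh}(V)\subseteq\mathcal S$. Define

$$\mu(V)=\min\{\lim c(T):T\in\mathrm{Sh}(V)\},$$

and call $T\in\mathrm{Sh}(V)$ *critical* if it attains this minimum. Property 1 gives:

$(*)$ If $T$ is critical and $T\subseteq U\in\mathrm{Sh}(V)$, then $|U\setminus T|\le\mathrm{fin}\,c(T)$.

In particular, $\mu(V)=\lambda$ implies $\mathrm{vc}(V)\le n$. Let $k(V)$ be the least $k$ such that

- (i) some critical set is included in $[k+1]$, and
- (ii) $\mathrm{vc}(V)<b(k+1)$.

By (i), $\mu(V)\in\Lambda(k(V))$. The next proof borrows from [7] the idea that a pattern on a shattered set can force the behaviour of a class elsewhere.

**Lemma 10.** *Let $V$ be a class on a finite set $Y$ with $\mathrm{Sh}(V)\subseteq\mathcal S$ and $\mu(V)<\lambda$. Put $k=k(V)$. There is a pattern $p$ on at most $h(k)$ points of $Y\setminus[k]$ such that $V'=V[p]$ is nonempty and $\mu(V')>\mu(V)$. Moreover, if $\mu(V')<\lambda$ then $k(V')<k$.*

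*Proof.* We first find a pattern $p_0$, on at most $\mathrm{vc}(V)$ points outside $[k]$, such that $V[p_0]$ is nonempty and shatters no subset of $[k]$ that is critical for $V$. If $[k]$ includes no critical set, take $p_0$ empty.

Otherwise $k\ge1$, because $\emptyset$ is not critical, and (i) holds for $k-1$. By minimality of $k$, condition (ii) fails for $k-1$, that is, $\mathrm{vc}(V)\ge b(k)$. So $V$ shatters a set $S$ of size $b(k)-k$ that is disjoint from $[k]$. Choose pairwise disjoint sets $S_T\subseteq S$ with $|S_T|=\mathrm{fin}\,c(T)+1$, one for each critical $T\subseteq[k]$.

By $(*)$, some pattern on $T\cup S_T$ has no extension in $V$. Let $p_T$ be its restriction to $S_T$, so that $V[p_T]$ does not shatter $T$. Let $p_0$ be the union of the $p_T$. Since $S$ is shattered, $V[p_0]$ is nonempty, as required.

By (ii) and Fact 3, some member of $V[p_0]|_{Y\setminus[k]}$ is singled out in that class by a pattern $p_1$ on at most $40\,b(k+1)^2$ points. Put $p=p_0\cup p_1$. It has at most $h(k)$ points, and $V'=V[p]$ is nonempty. All members of $V'$ agree outside $[k]$. So every set shattered by $V'$ lies in $[k]$, is shattered by $V[p_0]$, and is not critical for $V$. Hence $\mu(V')>\mu(V)$.

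Suppose that $\mu(V')<\lambda$. A critical set of $V'$ is then a nonempty subset of $[k]$, and $\mathrm{vc}(V')\le k<b(k)$. Thus $V'$ satisfies (i) and (ii) for $k-1$. ∎

**Proposition 11.** *Let $V$ be a class on a finite set with $\mathrm{Sh}(V)\subseteq\mathcal S$. There is a pattern $p$ with domain in $\mathcal F_0$ such that $V[p]$ is nonempty and $\mathrm{vc}(V[p])\le n$.*

*Proof.* Apply Lemma 10 repeatedly, as long as $\mu<\lambda$. The values of $k$ strictly decrease, so the process stops. The final class has $\mu=\lambda$, and hence $\mathrm{vc}\le n$. Let $p$ be the union of the patterns used.

The values of $\mu$ strictly increase along the process. So the pairs $(k,\mu)$ of the steps, listed in reverse order, form a schedule. The pattern of its $j$th pair has at most $h(k_j)$ points, none of them in $[k_j]$. Therefore the domain of $p$ fits this schedule with $s=0$. ∎

**Lemma 12.** *Every class $V$ on a finite set with $\mathrm{Sh}(V)\subseteq\mathcal S$ has*

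- *a telltale system with sets in $\mathcal F_{t(n)}$;*
- *a preferential predictor with error sets in $\mathcal F_{2n}$;*
- *a predictor with error sets in $\mathcal F_n$.*

*Proof.* Put $V_0=V$. While $V_i$ is nonempty, let $p_i$ be given by Proposition 11 for $V_i$, and put $B_i=V_i[p_i]$ and $V_{i+1}=V_i\setminus B_i$. The blocks $B_i$ partition $V$ and satisfy $\mathrm{vc}(B_i)\le n$. If $j>i$, no member of $B_j$ extends $p_i$. In all three constructions we prefer the members of $B_j$ to those of $B_i$ when $j>i$.

For the first claim, empty each block by repeatedly removing a member that has a teaching set of size at most $t(n)$ in what remains of the block. Prefer members removed later. For $v\in B_i$, the union of that teaching set with $\mathrm{dom}\,p_i$ is a suitable $A_v$.

For the other claims, a predictor only has to choose between two neighbours. Let $v\in B_i$. An error on $v$ that is due to a neighbour in another block lies in $\mathrm{dom}\,p_i$. It remains to bound the errors due to neighbours in $B_i$.

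By Fact 2, every subclass of $B_i$ has a member with at most $2n$ neighbours in that subclass. Remove such members one at a time, and prefer those removed later. This gives at most $2n$ further errors. For the third claim, use the charging in Fact 2 and answer according to the member that is not charged. This gives at most $n$ further errors. ∎

For arbitrary predictors, the converse requires a comparison of ranks. The well-foundedness assertion below is a form of Pták's lemma [17]. Ordinal refinements of such averaging statements are studied in Banach space theory [1, 3]. We prove the precise estimate that we need.

**Lemma 13.** *Let $\mathcal F$ be a well-founded family of rank $\beta$, and let $\mathcal S$ be a family. Suppose that for every $S\in\mathcal S$ there is a random set $F\in\mathcal F$ with $F\subseteq S$ and $\Pr(x\in F)\ge1/2$ for all $x\in S$. Then $\mathcal S$ is well-founded and $\mathrm{rk}\,\mathcal S\le\beta\oplus\beta$.*

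*Proof.* Let $\xi[\gamma]$ be the coefficient of $\omega^\gamma$ in the Cantor normal form of $\xi$. Write $\theta\sqsubseteq\xi$ if $\theta[\gamma]\le\xi[\gamma]$ for all $\gamma$. For each $\xi$ there are finitely many such $\theta$. We prove by induction on $\xi$ that, whenever $r_{\mathcal S}(S)\ge\xi$, there is a random pair $(F,\theta)$ such that:

1. $F\in\mathcal F$, $F\subseteq S$, and $\Pr(x\in F)\ge1/2$ for all $x\in S$;
2. $\theta\sqsubseteq\xi$ and $\theta\le r_{\mathcal F}(F)$;
3. $\mathbb E\,\theta[\gamma]\ge\xi[\gamma]/2$ for all $\gamma$.

For $\xi=0$, use the hypothesis and take $\theta=0$.

Suppose that $r_{\mathcal S}(S)\ge\xi+1$. Choose $x\notin S$ with $r_{\mathcal S}(S\cup\{x\})\ge\xi$, and a pair $(F',\theta')$ for $S\cup\{x\}$ and $\xi$. Put $F=F'\setminus\{x\}$. Put $\theta=\theta'+1$ if $x\in F'$, and $\theta=\theta'$ otherwise. This pair satisfies 1–3 for $S$ and $\xi+1$.

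Now let $\xi$ be a limit. Write $\xi=\zeta+\omega^\gamma$, where $\gamma>0$ and all exponents of $\zeta$ are at least $\gamma$. There are finitely many pairs $(F,\eta)$ with $F\in\mathcal F$, $F\subseteq S$ and $\eta\sqsubseteq\zeta$. So we can choose $\delta<\gamma$ and $N_0\ge1$ such that, for all these pairs,

$$r_{\mathcal F}(F)\ge\eta+\omega^\delta\cdot N_0\quad\text{implies}\quad r_{\mathcal F}(F)\ge\eta+\omega^\gamma.$$

For $N\ge N_0$, apply the inductive hypothesis to $S$ and $\zeta+\omega^\delta\cdot N^2$. The resulting $\theta$ has the form $\eta+\omega^\delta\cdot M$, where $\eta\sqsubseteq\zeta$, $M\le N^2$ and $\mathbb EM\ge N^2/2$. It follows that $\Pr(M\ge N)\ge1/2-1/N$.

Replace $\theta$ by $\eta+\omega^\gamma$ when $M\ge N$, and by $\eta$ otherwise. Then 1 and 2 hold for $\xi$, and 3 holds up to an error of $1/N$. All these distributions are supported on one finite set. A limit point as $N\to\infty$ satisfies 1–3, which completes the induction.

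Finally let $\xi\le r_{\mathcal S}(\emptyset)$, and take a pair for $S=\emptyset$. Then $\theta\le\beta$ always. Ordinals are compared by the lexicographic order of their coefficient vectors, starting from the highest exponent. On real vectors this order is preserved by averaging. By 3, the vector of $\xi$ is at most twice the expected vector of $\theta$, which is at most twice the vector of $\beta$. So $\xi\le\beta\oplus\beta$. ∎

We can now prove the main result.

**Proposition 14.** *Let $\mathcal P$ be any logical paradigm. If one of the VC-dimension of $\mathcal P$, $\mathrm{tt}(\mathcal P)$, $\mathrm{ploo}(\mathcal P)$ and $\mathrm{loo}(\mathcal P)$ is defined, then all four are. If the VC-dimension is $\alpha=\lambda+n$, with $\lambda$ zero or a limit and $n$ finite, then:*

- *(a) $\alpha\le\mathrm{tt}(\mathcal P)\le\lambda+t(n)$;*
- *(b) $\alpha\le\mathrm{ploo}(\mathcal P)\le\lambda+2n$;*
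- *(c) $\mathrm{loo}(\mathcal P)\le\alpha\le\mathrm{loo}(\mathcal P)\oplus\mathrm{loo}(\mathcal P)$.*

*In particular, $\mathrm{tt}(\mathcal P)=\mathrm{ploo}(\mathcal P)=\alpha$ if $\alpha$ is a limit, and $\mathrm{loo}(\mathcal P)=\alpha$ if $\alpha$ is a power of $\omega$.*

*Proof.* Suppose that the VC-dimension is defined. Take $\mathcal S=\mathrm{Sh}(H)$ and $c=r_{\mathcal S}$. Lemmas 7, 9 and 12 give the upper bounds on the three measures.

Conversely, let $S$ be shattered by $H$, so that $H|_S=\{0,1\}^S$. Let $v$ be the last member of this class in some linear order. All neighbours of $v$ are preferred to $v$. So a telltale of $v$ must be all of $S$, and the preferential predictor errs on $v$ at every point of $S$. Any family that witnesses $\mathrm{tt}$ or $\mathrm{ploo}$ therefore includes $\mathrm{Sh}(H)$.

For an arbitrary predictor $f$ on $\{0,1\}^S$, choose $v$ uniformly at random. Each $x\in S$ belongs to $E_f(v)$ with probability $1/2$. By Lemma 13, if $\mathrm{loo}(\mathcal P)$ is defined then so is the VC-dimension, and the second inequality of (c) holds.

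The last assertion uses the fact that the ordinals below a power of $\omega$ are closed under $\oplus$. ∎

The next three results show that both ends of (a) are attained and that the doubling in (c) is needed. We identify sets with their characteristic functions.

**Example 15.** Let $\alpha$ be a countable ordinal. Take as data the nonempty strictly decreasing finite sequences of ordinals below $\alpha$. Let $C_\alpha$ be the class of finite chains for the prefix order. It is closed under subsets, so $\mathrm{Sh}(C_\alpha)=C_\alpha$.

To a chain $F$ with longest member $(\xi_1,\dots,\xi_l)$, assign the value $\xi_l+(l-|F|)$. Assign $\alpha$ to $\emptyset$. This is a counter, because $\xi_j+(j-i)\le\xi_i$ for $i<j$. By induction on $\xi_l$, the set of all nonempty prefixes of $(\xi_1,\dots,\xi_l)$ has rank at least $\xi_l$. So the VC-dimension is $\alpha$.

If smaller sets are preferred, each set is its own telltale and includes its error set. Hence $\mathrm{tt}=\mathrm{ploo}=\alpha$.

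**Proposition 16.** *Let $\lambda$ be zero or a countable limit ordinal, and let $n\in\mathbb N$. Some paradigm has VC-dimension $\lambda+n$ and telltale complexity $\lambda+t(n)$.*

*Proof.* Let $B$ be a class on a finite set $Z$, with $\mathrm{vc}(B)\le n$, in which every teaching set has at least $t(n)$ points. Then $\mathrm{vc}(B)=n$, since otherwise adding a free coordinate would contradict the definition of $t(n)$. Let $H=C_\lambda\times B$, on disjoint domains. Its shattered family is $C_\lambda\vee\mathrm{Sh}(B)$. This has rank $\lambda+n$ by Property 1, because a shattered $n$-element subset of $Z$ has rank $\lambda$ in it.

Let $\mathcal F$ witness the telltale complexity. For $S\in C_\lambda$, consider the last member of $H|_{S\cup Z}=\{0,1\}^S\times B$. Its telltale is a teaching set, so it includes $S$ and at least $t(n)$ points of $Z$. Thus $C_\lambda$ is the union of the finitely many sets

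$$\{S\in C_\lambda:S\cup R\in\mathcal F\},\qquad R\subseteq Z,\ |R|=t(n).$$

By Property 1, one of them is a family of rank $\lambda$. For that $R$ we have $r_{\mathcal F}(R)\ge\lambda$, and so $\mathrm{rk}\,\mathcal F\ge\lambda+t(n)$. Proposition 14 gives equality. ∎

By [12], $t(n)$ has order $n^2$. The quadratic term in (a) is therefore needed above every countable $\lambda$.

**Example 17.** For every countable $\beta$, the class $C_{\beta\oplus\beta}$ has VC-dimension $\beta\oplus\beta$ and leave-one-out complexity at most $\beta+1$.

To see this, use the Cantor normal form to colour the ordinals below $\beta\oplus\beta$ with 0 and 1, so that each colour has order type $\beta$. Give a sequence the colour of its last term. Suppose that the target is $A$ and that $x$ is hidden. If $x$ is a proper prefix of a member of $A\setminus\{x\}$, give the answer that would make $|A|$ congruent to the colour of $x$ modulo 2. Otherwise answer 0.

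The errors consist of the longest member of $A$ and a monochromatic chain. Monochromatic chains form a family of rank at most $\beta$, by the counter of Example 15 computed within one colour. Property 1 gives the bound.

We now consider telltales for infinite sets of data, as in identification in the limit. We assume that the predictive complexity of [16] is defined. By [16, Proposition 13], this covers the compact paradigms whose data are closed under negation and that are identifiable with an ordinal mind change bound.

We use the assumption only through [16, Property 8]. It provides ordinals $L(V)$, for the subclasses $V$ of each $H|_Y$, with two properties: $L$ is monotone under inclusion, and whenever a datum splits $V$ into two nonempty parts, one part has a smaller value. (Take the least level of the hierarchy defined there that contains the set of structures giving rise to $V$.) The bound that we obtain does not depend on these ordinals. The choice of a minimal subclass in the proof follows [7].

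**Proposition 18.** *Suppose that $\mathcal P$ has VC-dimension $\alpha>0$ and that its predictive complexity is defined. There is a family $\mathcal T$ of rank less than $(\alpha\cdot\omega)^2$ such that, for every $Y\subseteq\mathcal D$, finite or not, $H|_Y$ has a telltale system with sets in $\mathcal T$.*

*Proof.* Put $\mathcal S=\mathrm{Sh}(H)$ and $\kappa=\alpha\cdot\omega$, which is a power of $\omega$. Let $\mathcal F$ witness $\mathrm{tt}(\mathcal P)$, so that $\mathrm{rk}\,\mathcal F<\kappa$.

Let $\mathcal G$ consist of $\emptyset$ and the nonempty sets $G$ that are unions of at most $\min G$ members of $\mathcal S$. Assign to a nonempty $G$ its rank in $\mathcal S\vee\dots\vee\mathcal S$, with $\min G$ terms, and assign $\kappa$ to $\emptyset$. By Property 1 this is a counter on $\mathcal G$. Let $\mathcal K$ be the family obtained by adding at most one point to the members of $\mathcal G\vee\mathcal G\vee\mathcal F$. Its rank is less than $\kappa\cdot3$.

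*Claim.* For every class $V\subseteq H|_Y$ there is a pattern $p$ with domain in $\mathcal K$ and $V[p]\ne\emptyset$, such that one of the following holds.

- $V[p]$ is a singleton.
- There are $w<k$ such that $\mathrm{dom}\,p\subseteq[k]$, all members of $V[p]$ agree on $Y\cap[k]$, and $V$ shatters $Z\cup\{w\}$ whenever $V[p]$ shatters $Z$.

Choose $q$ with domain in $\mathcal G$ and $V[q]\ne\emptyset$, so that $L(V[q])$ is minimal. If $V[q]$ is a singleton, take $p=q$. Otherwise extend $q$ by one point to a pattern $q^+$ with $V[q^+]\ne\emptyset$ and $L(V[q^+])<L(V[q])$. List $\mathrm{dom}\,q^+$ as $x_1,\dots,x_m$, and choose $\ell$ above all these points. Then $m\le\ell$.

Try to choose patterns $p_1,\dots,p_m$ in turn, with domains in $\mathcal S$ and disjoint from $[\ell]$, subject to two conditions: $V[q^+\cup p_1\cup\dots\cup p_i]$ is nonempty, and every member of $V[p_i]$ agrees with $q^+$ at $x_i$. If all choices succeeded, $q'=p_1\cup\dots\cup p_m$ would have its domain in $\mathcal G$ and satisfy $\emptyset\ne V[q']\subseteq V[q^+]$. This contradicts the choice of $q$.

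So the choice fails at some $i$. Put $w=x_i$, $o=q^+\cup p_1\cup\dots\cup p_{i-1}$ and $O=V[o]$. Let $Z$ be shattered by $O$ and disjoint from $[\ell]$. Every pattern on $Z$ has an extension in $O$, which agrees with $q^+$ at $w$. Since the pattern cannot serve as $p_i$, it also has an extension in $V$ that disagrees with $q^+$ at $w$. Hence $V$ shatters $Z\cup\{w\}$.

Choose $k\ge\ell$ with $\mathrm{dom}\,o\subseteq[k]$. Take a telltale system for $H|_{Y\cap[k]}$ with sets in $\mathcal F$, and let $p'$ be the restriction of the last member of $O|_{Y\cap[k]}$ to its telltale. Then $p=o\cup p'$ proves the claim.

Apply the claim repeatedly, starting from a class $V\subseteq H|_Y$. Let $(w_j,k_j)$ be the pair produced at the $j$th step. The class at the start of that step shatters $\{w_j\}$ and is constant below $k_{j-1}$, so

$$0=k_0\le w_1<k_1\le w_2<k_2\le\cdots.$$

By backward induction, $V$ shatters $\{w_1,\dots,w_j\}$. As $\mathcal S$ is well-founded, only finitely many pairs are produced, say $e$, and the next step yields a singleton. The points below $k_{j-1}$ can be deleted from the $j$th pattern without changing its effect.

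Thus some member of $V$ has a teaching set $F$ that admits a *plan*. By this we mean a sequence $0=k_0\le w_1<k_1\le\dots\le w_e<k_e$ with $\{w_1,\dots,w_e\}\in\mathcal S$, such that

$$F\setminus[k_e]\in\mathcal K\qquad\text{and}\qquad F\cap([k_{j+1}]\setminus[k_j])\in\mathcal K\quad\text{for } j<e.$$

Let $\mathcal T$ be the family of the finite sets that admit a plan. By transfinite recursion, empty $H|_Y$ by removing members that have a teaching set in $\mathcal T$ within what remains. Preferring those removed later gives a telltale system.

To bound the rank of $\mathcal T$, trim plans as in Lemma 9, so that $e=0$ or $k_e\le\max F$. Assign to $F$ the maximum, over its finitely many trimmed plans, of

$$\kappa\cdot3\cdot r_{\mathcal S}(\{w_1,\dots,w_e\})+r_{\mathcal K}(F\setminus[k_e])+|[k_e]\setminus F|.$$

The last two terms add up to less than $\kappa\cdot3$. Pass to a proper subset of $F$ and trim the plan again. If the plan is unchanged, one of the last two terms increases and the other does not decrease. If the plan gets shorter, the first term increases by at least $\kappa\cdot3$. So this is a counter. Its value at $\emptyset$ is less than $\kappa\cdot3\cdot(\alpha+1)$, which is less than $\kappa^2$. ∎

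One may also ask only for finitely many leave-one-out errors, with no ordinal bound. By the Gabay–O'Connor theorem on hat guessing (see [13]), the axiom of choice makes this possible for every class. For Borel predictors, ordinal VC-dimension is again the dividing line.

**Proposition 19.** *The VC-dimension of $\mathcal P$ is defined iff, for every $Y\subseteq\mathcal D$, some Borel leave-one-out predictor makes finitely many errors on each member of the closure $K$ of $H|_Y$ in $\{0,1\}^Y$.*

*Proof.* If the dimension is undefined, then $K=\{0,1\}^Y$ for some infinite $Y$. Under the fair coin measure, a Borel predictor errs at each point with probability $1/2$. So it errs infinitely often with probability at least $1/2$.

Suppose that the dimension is defined. Then $\mathrm{Sh}(K)=\mathrm{Sh}(H|_Y)$ is well-founded. For $v\in K$, let $K_v$ be the set of members of $K$ that differ from $v$ at finitely many points. Let $T$ be the first maximal member of $\mathrm{Sh}(K_v)$, in a fixed enumeration of the finite sets. Let $k$ be least such that $T\subseteq[k]$ and $T$ is shattered by a set of members of $K_v$ that agree outside $[k]$.

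Their common restriction to $Y\setminus[k]$ is unique. Indeed, if two such restrictions differed at $x$, then $K_v$ would shatter $T\cup\{x\}$. Extend this restriction by zeros to a function $g_v$ on $Y$, and predict $g_v(x)$ at $x$.

This is a predictor, because $g_v$ depends only on $K_v$, which is determined by $v|_{Y\setminus\{x\}}$. It makes finitely many errors on $v$. It is Borel, since its definition only quantifies over finite sets and tests whether finite modifications of the input lie in $K$. ∎

We end with computability, and assume that $\mathcal D$ is decidable. The following definition extends to ordinals the notion of a computable witness from computable PAC learning [8, 18].

**Definition 20.** A counter is *computable* if its family is decidable and its values are computed as pairs $(a,m)$. Here $a$ belongs to a fixed computable well-ordering, $m\in\mathbb N$, and the pair stands for $\omega\cdot|a|+m$, where $|a|$ is the position of $a$.

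The *witnessed VC-dimension* of $\mathcal P$ is the least $c(\emptyset)$ over the computable counters $c$ for which some algorithm does the following. Given a finite $S\subseteq\mathcal D$ outside the family of $c$, it outputs a pattern on $S$ that has no extension in $H$.

The *effective* versions of $\mathrm{tt}$, $\mathrm{ploo}$ and $\mathrm{loo}$ are the least $c(\emptyset)$ over the computable counters $c$ for which some algorithm does the following. Given a finite $Y\subseteq\mathcal D$, it outputs a class $V_Y\supseteq H|_Y$ on $Y$, and a telltale system or predictor of the relevant kind for $V_Y$, whose telltales or error sets lie in the family of $c$.

**Proposition 21.** *If one of the four measures of Definition 20 is defined, then all are. They satisfy (a), (b) and the first inequality of (c) in Proposition 14.*

*Proof.* Let a counter $c$ on $\mathcal S$ attain the witnessed VC-dimension. Let $V_Y$ consist of the functions on $Y$ that extend none of the patterns output for the subsets of $Y$ outside $\mathcal S$. Then $H|_Y\subseteq V_Y$ and $\mathrm{Sh}(V_Y)\subseteq\mathcal S$. The counter $c_s$ of Lemma 9 is computable, by a finite search over trimmed schedules. The objects of Lemma 12 exist for $V_Y$, and another finite search finds them. This gives the upper bounds.

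Let $\mathcal F$ witness the effective version of $\mathrm{tt}$ or $\mathrm{ploo}$. If $S\notin\mathcal F$, then $V_S\ne\{0,1\}^S$, as in the proof of Proposition 14. We can output a missing pattern, which gives the lower bounds in (a) and (b).

Finally, suppose that the effective version of $\mathrm{loo}$ is defined. Let $\mathcal S$ consist of the finite $S\subseteq\mathcal D$ such that $V_Z=\{0,1\}^Z$ for all $Z\subseteq S$. This family is decidable, and it is well-founded by Lemma 13. A pattern with no extension in $H$ can be computed for each set outside it.

It remains to note that a decidable well-founded family has a computable counter. Put $G\prec F$ if the least element of their symmetric difference belongs to $G$. This is a computable linear order in which proper supersets come earlier. An infinite descending sequence $(F_i)$ would converge pointwise to a set $F$ with $F\prec F_i$ for all $i$. All finite subsets of $F$ belong to the family, so $F$ is finite. Then $F\subseteq F_i$ for large $i$, which contradicts $F\prec F_i$. So $\prec$ is a well-ordering, and $F\mapsto(F,0)$ is a computable counter. ∎

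**Example 22.** Let $\mathcal W$ consist of the countable models, up to isomorphism, of a consistent recursively axiomatized theory. If the VC-dimension is defined, then so are all the measures of Definition 20.

Indeed, let $\mathcal S$ consist of $\emptyset$ and the finite $S\subseteq\mathcal D$ such that no pattern on a subset of $S$ is refuted within $\max S$ steps of a fixed proof search. This is a decidable family, and a refuted pattern can be found for each set outside it. By the completeness theorem, every infinite subset of $\mathcal D$ includes the domain of a refutable pattern. Hence $\mathcal S$ is well-founded, and it has a computable counter as above.

## 5 Conclusion

Ordinal VC-dimension has an operational meaning in every logical paradigm. Up to a finite term, it is the optimal uniform bound on telltales over finite sets of data, and on the errors of preferential leave-one-out prediction. Arbitrary predictors can gain at most a factor of two.

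Two questions remain open. We do not know whether the bound of Proposition 18, for telltales on infinite sets of data, can be lowered to $\lambda$ plus a finite term. We also do not know whether Proposition 14 holds for uncountably many data, since our schedules rely on an enumeration of $\mathcal D$.
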